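# Mixtures of Binary Ordinal Search Distributions Are Identifiable at Every Parameter Value on Long Enough Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Ordinal Search (BOS) model describes an ordinal response as the output of a noisy search with random break points. It was designed for clustering, but the identifiability of its mixtures was left open. We prove that for every number of clusters $g$ there is a threshold $M(g)$ such that, if each variable has at least $M(g)$ categories, BOS mixtures with at most $g$ components are identifiable at every parameter value. This holds for any number of variables, including one, with no genericity or separation condition. Consistency of BIC and of maximum likelihood follows on such scales. The threshold is at least $4g-2$ for $g\ge2$; our proof gives no explicit upper bound. Random break points are essential: with any deterministic choice, two-component mixtures fail to be identifiable on every scale. The proof uses a hypergeometric limit of the model, in which analytic continuation around the ends of the scale separates the components.

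**Keywords.** Ordinal data, binary search algorithm, finite mixtures, identifiability, monodromy.

## 1 Introduction

Model-based clustering interprets the components of a fitted mixture as subpopulations. This requires that the distribution of the data determine those components. For ordinal data the requirement is restrictive: on a single variable, neither multinomial mixtures nor mixtures of CUB distributions [6] are identifiable.

Biernacki and Jacques [3] point out both defects when introducing the BOS model, which has since been used for co-clustering [8] and implemented in software [12]. They treat the identifiability of a single BOS distribution with at most eight categories. For mixtures they report that simulations revealed no problem, and leave the question open [3, Section 3.1].

Three kinds of earlier results are relevant. The first links identifiability to linear independence of the components [17], and transfers it from univariate families to their products [15]. On a finite scale only boundedly many components can be independent. Binomial mixtures, for instance, need at least $2g$ categories [14]. The second kind concerns unrestricted latent class models. These are generically identifiable from three or more variables under a rank condition [1], and identifiable whenever $2g$ variables each separate all the clusters [13]. Neither statement covers one variable, and a generic statement does not say whether a given parameter is exceptional. The third kind concerns structured families on a large sample space. The closest in spirit is the theorem of Liu and Moitra [10] that non-degenerate mixtures of $g$ Mallows models on at least $10g^2$ objects are identifiable. It rests on product formulas specific to rankings.

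In this work we prove identifiability of BOS mixtures at every parameter value, once the scale is long enough in terms of $g$ alone. To our knowledge this was not known even for $g=2$. The difficulty is uniformity in the parameters. Modes may be equal, adjacent, or close to an end of the scale. Precisions may be arbitrarily close to each other, to 0 or to 1. The threshold must depend on none of this.

Section 2 states the underlying linear independence theorem. Section 3 derives its consequences for clustering, Section 4 shows that its assumptions are needed, and Section 5 concludes. The main proof is given in the appendices.

## 2 Univariate model

### 2.1 The BOS distribution

The parameters are a position $\mu\in\{1,\dots,m\}$ and a precision $\pi\in[0,1]$. We write $q=1-\pi$. The search starts from $\{1,\dots,m\}$. At each step a break point is drawn uniformly in the current interval, cutting it into a left part, the point itself and a right part. With probability $\pi$ the step is *perfect* and keeps the nonempty part closest to $\mu$. Otherwise it is *blind* and keeps a part with probability proportional to its size. The last remaining category $X$ has distribution $\mathrm p(\cdot;\mu,\pi)$.

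This distribution is polynomial in $\pi$. It is the Dirac distribution $\delta_\mu$ for $\pi=1$ and is uniform for $\pi=0$. All parameters $(\mu,0)$ are therefore regarded as one.

### 2.2 Linear independence

**Theorem 1.** *For every $K\ge1$ there is $m_0(K)>K$ with the following property. Let $m\ge m_0(K)$. Take any $K$ distinct pairs $(\mu_j,\pi_j)$ with $0<\pi_j<1$, and any $K$ distinct categories $y_j$. Then the uniform distribution, the distributions $\delta_{y_j}$ and the vectors*
$$\partial_\pi^i\,\mathrm p(\cdot;\mu_j,\pi_j),\qquad 0\le i<K,\quad 1\le j\le K,$$
*are linearly independent.*

The proof uses the following properties.

**Smooth limit.** As $m\to\infty$, the distribution function converges away from the mode, with all its differences in $\mu$ and derivatives in $\pi$ (Propositions A.1 and A.2). A sequence of linear relations thus yields a relation between derivatives of the limit. Colliding components are handled by divided differences, in the spirit of [7, 16].

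**Monodromy.** Continuing the limit analytically around an end of the scale acts through explicit functions of $\pi$ (Propositions A.2 and A.3). One relation therefore generates many, and a single precision can be isolated.

**Singularity at the mode.** For $0<\pi<1$, each derivative in $\mu$ is more singular at the mode than the previous ones (Proposition A.4). This separates positions.

**Extreme precisions.** The limit does satisfy relations between its first-order terms at $\pi=0$ and $\pi=1$. We compute these terms exactly for finite $m$ and remove them before taking the limit (Appendix B). No relation survives this removal (Appendix C).

## 3 Latent class extension for clustering

For $d$ variables with $m_1,\dots,m_d$ categories, a mixture with $g$ components is
$$\mathrm p(\mathbf x)=\sum_{k=1}^g\alpha_k\prod_{h=1}^d\mathrm p(x_h;\mu_k^h,\pi_k^h),$$
where the proportions $\alpha_k$ are positive and the $g$ parameter vectors are distinct. Put $M(g)=m_0(2g)$.

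### 3.1 Identifiability

**Theorem 2.** *Consider two mixtures with at most $g$ components and the same distribution.*

*(i) If $m_h\ge M(g)$ for all $h$, they have the same number of components and the same parameters, up to labeling.*

*(ii) Suppose only that $m_1\ge M(g)$, and that one mixture has $g$ components with pairwise distinct first margins. Then the two mixtures have the same proportions and component distributions, up to labeling.*

**Proof.** (i) For each $h$, the two mixtures involve at most $2g$ distinct univariate parameters. The corresponding distributions are linearly independent by Theorem 1. So are their tensor products, as in [15]. The two mixtures thus give each product the same weight.

(ii) Apply (i) to the first variable. After relabeling, the mixtures have the same proportions and the same first margins $\mathrm p_k$. Let $\mathrm r_k,\mathrm r_k'$ be the laws of the other variables in cluster $k$. Then $\sum_k\alpha_k\,\mathrm p_k\otimes(\mathrm r_k-\mathrm r_k')=0$, and independence of the $\mathrm p_k$ gives $\mathrm r_k=\mathrm r_k'$. ∎

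### 3.2 Maximum likelihood estimation and model selection

**Corollary 3.** *Consider an $N$-sample from any mixture with $g$ components and all $m_h\ge M(g)$. Almost surely, BIC [11] selects $g$ for large $N$, and the $g$-component maximum likelihood estimator converges to the true parameter up to labeling. If all precisions lie in $(0,1)$, the Fisher information for the proportions and precisions is nonsingular.*

**Proof.** By the law of the iterated logarithm, the saturated multinomial log-likelihood exceeds that of the true distribution by $O(\ln\ln N)$. This bounds the gain from any additional components, whereas their penalty is at least $\frac12\ln N$.

Mixtures with fewer than $g$ components form a compact set, which excludes the true distribution by Theorem 2. They therefore lose a log-likelihood of order $N$.

The fitted distribution converges to the true one. Every accumulation point of the estimator thus represents it, and Theorem 2 identifies that point.

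Finally, for each $h$ the distinct margins and their first derivatives in $\pi$ are independent by Theorem 1. The $g$ components and their $gd$ derivatives are distinct tensor products of these vectors. Hence the Jacobian of the parametrization has full rank. ∎

## 4 Illustration of the assumptions

**Proposition 4** *(Short scales.) If $m$ is odd and $3\le m\le4g-3$, univariate mixtures with $g$ components are not all identifiable. Hence $M(g)\ge4g-2$ for $g\ge2$.*

**Proof.** Give all components the position $(m+1)/2$. Take increasing precisions in an open interval on which the nonconstant polynomial map $\pi\mapsto\mathrm p(\cdot;\mu,\pi)$ is injective. These parameters form an open set of dimension $2g-1$. The mixtures are symmetric, so they lie in an affine space of dimension $(m-1)/2<2g-1$. By invariance of domain, the parametrization is not injective. ∎

**Proposition 5** *(Deterministic break points.) Let the break point be any deterministic function of the current interval, such as its midpoint. Then two-component mixtures are not all identifiable, for any $m\ge2$.*

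**Proof.** Let $e$ be a smallest non-singleton interval of the search tree. Its parts are singletons. Searches for two distinct targets $\mu,\mu'\in e$ behave identically except at $e$. Therefore
$$\mathrm p(\cdot;\mu,\pi)-\mathrm p(\cdot;\mu',\pi)=u(\pi)(\delta_\mu-\delta_{\mu'}),$$
where $u(\pi)$ is $\pi$ times the probability of reaching $e$. For $0<\pi<\pi'<1$ we get
$$u(\pi')\,\mathrm p(\cdot;\mu,\pi)+u(\pi)\,\mathrm p(\cdot;\mu',\pi')=u(\pi')\,\mathrm p(\cdot;\mu',\pi)+u(\pi)\,\mathrm p(\cdot;\mu,\pi').$$
After normalization, these are two different mixtures with the same distribution. ∎

## 5 Concluding remarks

The uniform break point was introduced in [3] to represent ignorance about the search. Theorem 2 and Proposition 5 show that this randomization also has a statistical role: on long scales it yields an identifiability that no deterministic search has.

Our threshold comes from a compactness argument, so it does not certify any particular scale. Finding an explicit bound, and deciding whether $M(g)$ can be taken linear in $g$, remain open.

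## APPENDIX A. The many-category limit: statements and proofs

We write $\sigma=\sqrt\pi$, and $\omega=6.28\ldots i$ for the period of the exponential. Let $\Omega=\{\pi\in\mathbb C:|\pi|+|1-\pi|<1.03\}$. Forward and backward differences are $\Delta$ and $\nabla$.

Put $T_m(x;\mu,\pi)=P(X>x)$. By symmetry, $T_m(x;\mu,\pi)=1-T_m(m-x;m+1-\mu,\pi)$. For $x\ge\mu$, write $T_m=t(a,c,v)$ with
$$a=\mu-1,\qquad c=x-\mu+1,\qquad v=m-x,\qquad n=a+c+v,$$
and set $t(0,0,v)=1$. Conditioning on the first step gives
$$n^2t(a,c,v)=\sum_{a'<a}(\pi n+qn')\,t(a',c,v)+\sum_{v'<v}(\pi n+qn')\,t(a,c,v')+S(c,v),\tag{1}$$
$$S(c,v)=q\sum_{c'<c}(c'+v)\,t(0,c',v)+q\,\frac{v(v+1)}2 .$$
Sums start at 0, and $n'$ is the sum of the arguments of the adjacent $t$. The last term of $S$ accounts for blind steps keeping a part that lies beyond $x$, with break point beyond $x$.

**Proposition A.1** *(Uniform bounds.) Fix $B$ and $j$. Every mixed difference of $t$ of order $j$ in $(a,c)$ is $O(c^{-j})$, uniformly for $c\ge1$, $a+v\le Bc$ and $\pi\in\Omega$.*

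**Proof.** For $a=0$, (1) reads $t=(\pi K_1+qK_0)t+O(1)$, with positive operators
$$K_1h=\frac1n\sum_{v'<v}h(c,v'),\qquad K_0h=\frac1{n^2}\Big(\sum_{v'<v}n'h(c,v')+\sum_{1\le c'<c}n'h(c',v)\Big).$$
Let $w=(n/c)^{1/2}$. Comparison with integrals gives
$$K_11\le1,\qquad K_1w\le\tfrac23w,\qquad K_01\le\tfrac34,\qquad K_0w\le\tfrac25w+2 .$$
So $W=w+8$ satisfies $K_iW\le W-w/3\le\frac{26}{27}W$ for $i=0,1$. As $1.03\cdot\frac{26}{27}<1$, induction on $n$ gives $t(0,c,v)=O(w)$ on $\Omega$. Hence $S=O((c+v)^2)$.

We now use a Gronwall inequality, which follows by induction on $a+v$. If
$$|h(a,v)|\le b+\frac Cc\Big(\sum_{a'<a}|h(a',v)|+\sum_{v'<v}|h(a,v')|\Big),$$
then $|h|\le b(1+2C/c)^{a+v}$. Applied to (1), it proves the case $j=0$.

For $j\ge1$, divide (1) by $n^2$ and take a difference of order $j$. The kernel $(\pi n+qn')/n^2$ has differences of order $i$ bounded by $O(c^{-1-i})$, and $\Delta_cS=q(c+v)t(0,c,v)$. By Leibniz's rule, the difference of order $j$ of $t$ reappears only inside the two sums, with kernel $O(1/c)$. All other terms, including those from the upper limit $a$, involve lower orders and total $O(c^{-j})$ by induction. The Gronwall inequality concludes. ∎

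Now run the same search on the interval $[0,1]$, with uniform break points and target $\mu\in[0,1]$. The expected length after $J$ steps is at most $(3/4)^J$, so the intervals shrink to a point $X$. Put $T(x;\mu,\pi)=P(X>x)$.

For $x>\mu$ we also write $T(a,c,v)$, with $(a,c,v)=(\mu,x-\mu,1-x)$, extended homogeneously with degree 0. The first step gives
$$n^2T=\mathcal VT+S,\qquad S(c,v)=q\int_0^c(c'+v)T(0,c',v)\,dc'+\frac{qv^2}2,\tag{2}$$
$$\mathcal Vh=\int_0^a(\pi n+qn')h(a',c,v)\,da'+\int_0^v(\pi n+qn')h(a,c,v')\,dv'.$$
For fixed $c>0$ and given source, this is a Volterra equation. Its unique locally bounded solution is the Neumann series, whose $k$th term is $O(C^k(a+v)^k/k!)$ on bounded sets.

**Proposition A.2** *(Hypergeometric limit.)*

*(i) The function $f=-\partial_xT(x;0,\pi)$ satisfies*
$$x^2f''+xf'-\frac{qx^2}{1-x}f'-\pi f=0,\qquad f=C(\pi)(1-x)^\pi\,{}_2F_1\big(\sigma,-\sigma;1+\pi;1-\tfrac1x\big),\tag{3}$$
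*where $C$ is holomorphic on $\Omega$ and positive on $(0,1)$.*

*(ii) For $x>\mu$, $T$ is $(1-x)^{1+\pi}$ times a function holomorphic near $\{0\le\mu<x\le1\}\times\Omega$.*

*(iii) Let $x_m/m\to x\in(0,1)$ and $\mu_m/m\to\mu\ne x$, with $1\le\mu_m\le m-j$. Then $m^j\Delta_\mu^jT_m(x_m;\mu_m,\pi)\to\partial_\mu^jT(x;\mu,\pi)$, locally uniformly on $\Omega$.*

**Proof.** For $\pi\in[0,1]$ and fixed $J$, the rescaled discrete interval after $J$ steps converges in law to the continuous one. So the rescaled discrete output converges in law to $X$.

(i) For $\tau=T(\cdot;0,\pi)$, a change of variables in (2) gives
$$\tau(x)=\int_x^1\Big(\frac{\pi x}{y^2}+\frac{qx^2}{y^3}\Big)\tau(y)\,dy+q(1-x)^2\Big(\frac12+\int_0^x\frac{\tau(y)\,dy}{(1-y)^3}\Big).\tag{4}$$
Thus $\tau$ is smooth on $(0,1)$. Also $\tau(1-)=q\tau(1-)/2$, so $\tau(1-)=0$. Three differentiations give the equation in (3). Its exponents are $\pm\sigma$ at 0, $\{0,\pi\}$ at 1, and $\{1,-\pi\}$ at infinity.

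Let $0<\pi<1$. Inserting $\tau\sim f(1-)(1-x)$ in (4) gives $f(1-)=qf(1-)$, so $f(1-)=0$. Hence $f$ is the solution with exponent $\pi$ at 1, which is the one displayed. Clearly $C(\pi)>0$.

By Proposition A.1 and Vitali's theorem, $\tau(x)$ extends holomorphically to $\Omega$. For $x$ close to 1, the integral of $f/C$ over $(x,1)$ is holomorphic and nonzero on $\Omega$. So $C$ extends as well.

(ii) Take $c=1$. By (i), $T(0,1,v)$ is $v^{1+\pi}$ times a function holomorphic for $\operatorname{Re}v>-1/4$. The same holds for $S(1,v)$, by (2) at $a=0$. Substitute $T=v^{1+\pi}G$, $a'=sa$ and $v'=sv$ in (2), with $s\in[0,1]$. The Neumann series for $G$ has holomorphic terms and converges locally uniformly for $\operatorname{Re}a,\operatorname{Re}v>-1/4$ and $\pi\in\Omega$.

(iii) By symmetry assume $x>\mu$. By (ii), $T$ is continuous at $x$, which gives the case $j=0$ for real $\pi$. Vitali's theorem extends it to $\Omega$. A difference in $\mu$ is a shift of $\Delta_a-\Delta_c$, so Proposition A.1 bounds the scaled differences of all orders. By the Arzelà–Ascoli theorem, they converge to the corresponding derivatives. ∎

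Let $\psi=\partial_x^2T$. We write $\psi^+$ for its branch on $x>\mu$, and $\psi^-(x;\mu,\pi)=-\psi^+(1-x;1-\mu,\pi)$ for its branch on $x<\mu$. Note that $\psi=0$ for $\pi\in\{0,1\}$.

Let $M_0$ and $M_1$ denote analytic continuation in $x$ along a small counterclockwise loop around 0 and around 1. By (ii), $\psi^+$ is $(1-x)^{\pi-1}$ times a holomorphic function near $x=1$. Symmetrically, $\psi^-$ is $x^{\pi-1}$ times a holomorphic function near $x=0$. Thus
$$M_1\psi^+=e^{\omega\pi}\psi^+,\qquad M_0\psi^-=e^{\omega\pi}\psi^- .\tag{5}$$

Next put $\partial=\partial_a-\partial_c$, which is $\partial_\mu$, and $D_j=\partial^jT$. We have $\partial n=0$ and $\partial\mathcal Vh=\mathcal V\partial h+(\pi n+q(c+v))h(0,c,v)$. Hence, for $j\ge1$,
$$n^2D_j=\mathcal VD_j+\pi nY_j+Z_j,\tag{6}$$
where $Y_1=T(0,c,v)$, $Z_1=0$ and
$$Y_{j+1}=-\partial_cY_j+D_j(0,c,v),\qquad Z_{j+1}=-\partial_cZ_j+q(c+v)D_j(0,c,v).$$
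At $a=0$, the function $E_j=nD_j$ therefore satisfies
$$E_j(c,v)=\int_0^v\Big(\frac\pi{n'}+\frac qn\Big)E_j(c,v')\,dv'+\pi Y_j+\frac{Z_j}n.\tag{7}$$

**Proposition A.3** *(Monodromy at an extreme mode.) The function $\psi_j=\partial_\mu^j\psi^+(x;0,\pi)$ continues along every path in $0<|x|<1$, holomorphically in $\pi\in\Omega$, and*
$$(M_0+M_0^{-1})\psi_j=2\cosh(\omega\sigma)\,\psi_j .$$
*For $\pi$ near 1, $(M_0-e^{-\omega\sigma})\psi_j$ is $x^{-1-j+\sigma}$ times a function holomorphic in $(x,\pi)$ for $|x|<1$.*

**Proof.** Take $c=1$, $z=n=1/x$ and $\theta=z\,d/dz$. Multiplying (7) by $z$ and differentiating twice gives
$$(\theta^2-\pi)E_j=z\,(\pi zY_j+Z_j)''.\tag{8}$$
The operator $-\partial_c$ acts on a homogeneous function $c^{-k}h(n/c)$ by $h\mapsto kh+(z-1)h'$. So all the functions involved are obtained from (3) by solving successive linear equations that are regular for $|z|>1$. This proves the continuation statement.

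Suppose $2\sigma\notin\mathbb Z$. Let $\mathcal F_r$ be the space of functions $z^{r+\sigma}h_1(1/z)+z^{r-\sigma}h_2(1/z)$, with $h_1,h_2$ holomorphic in the unit disc. By (3), $Y_1$ is a constant plus an element of $\mathcal F_{-1}$. The constant disappears both in (8) and in $Y_2$.

If the right side of (8) is in $\mathcal F_{-1}$, then $E_j\in\mathcal F_0$. Indeed, $\theta^2-\pi$ multiplies $z^{-k\pm\sigma}$ by $k(k\mp2\sigma)$, which is nonzero for $k\ge1$, and its kernel is spanned by $z^{\pm\sigma}$. The recursions then give $Y_{j+1}\in\mathcal F_{-1}$ and $Z_{j+1}\in\mathcal F_0$. So the next right side is again in $\mathcal F_{-1}$.

Since $\partial_\mu^jT(x;0,\pi)=x^{1-j}E_j$ for $j\ge1$, and by (3) for $j=0$, we obtain
$$\psi_j=x^{-1-j-\sigma}h_1(x)+x^{-1-j+\sigma}h_2(x).$$
Both claims follow for $2\sigma\notin\mathbb Z$, and extend to the remaining $\pi$ by continuity. ∎

**Proposition A.4** *(Singularity at the mode.) Let $0<\pi<1$ and $0\le\mu<1$. For every nonzero polynomial $P$, the function $P(\partial_\mu)\psi^+(x;\mu,\pi)$ is not integrable as $x\downarrow\mu$.*

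**Proof.** It suffices to show that $P(\partial_\mu)T$ is not Lipschitz as $c=x-\mu\downarrow0$.

*Upper bound.* By (3) and Euler's integral [2, Theorem 2.2.1],
$$-\partial_cY_1=C(\pi)\,v^{1+\pi}(c+v)^{-2-\pi}\;\mathbb E\,(1+Bv/c)^\sigma,\qquad B\sim\mathrm{Beta}(\sigma,1+\pi-\sigma).$$
This is completely monotone in $c$, because $\ln(1+b/c)$ is, and so is its exponential. Hence $Y_1$ is completely monotone in $c$, with $(-\partial_c)^kY_1>0$ for $v>0$.

The kernel of (7) is also completely monotone in $c$. By the Neumann series and induction, so are $E_j$, $D_j(0,c,v)$, $Y_j$ and $Z_j$, and moreover $Y_j\ge(-\partial_c)^{j-1}Y_1$. Then (6) gives $D_j\ge0$ for all $j$. Since $T\le1$, Taylor's formula in $\mu$ yields $D_j\le j!\,c^{-j}$.

*Lower bound.* Let $\nu$ be the mean measure of the intervals $[l,r]$ in the tree of uniform break points. Such an interval appears when its interior endpoints are drawn before any point between them. So $\nu$ has density $2/(r-l)^2$ for $0<l<r<1$, and density $1/r$ on $l=0$.

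Consider the intervals with $r\in[x+c,x+2c]$ and $l\in[\mu-c,\mu]$, or $l=0$ if $\mu=0$. For small $c$, they have $\nu$-mass at least $1/8$ and lengths $n\in[2c,4c]$.

The kernel of $n^{-2}\mathcal V$ is $(\pi+qn'/n)\,dn'/n\ge(n'/n)^q\,dn'/n$. So the noisy search visits these intervals with mean measure at least $n^q\nu$. On them, homogeneity gives $Y_j\ge\kappa c^{1-j}$ for some $\kappa>0$. The Neumann series of (6) then gives, for $j\ge1$,
$$D_j\ge\int n^q\,\frac{\pi Y_j}n\,d\nu\ge\kappa'c^{\,q-j}.$$
If $\deg P=j\ge1$, this term is unbounded and dominates the others, which are $O(c^{1-j})$.

Finally, from each of these intervals the search moves strictly to the right of $\mu$ with probability $q(r-\mu)^2/(2n^2)\ge q/8$. Such a departure from $\mu$ happens at most once. So the output falls in $(\mu,\mu+3c]$ with probability at least $\kappa''c^q$. Since $q<1$, this settles the case $\deg P=0$. ∎

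## APPENDIX B. Extreme precisions: statements and proofs

Define Taylor coefficients at $\pi=0$ and $\pi=1$ by
$$\mathrm p=\tfrac1m+\pi\mathrm p^{(0)}+O(\pi^2),\qquad \mathrm p=\delta_\mu+q\,\mathrm p^{(1)}+O(q^2),$$
$$\psi^\pm=\pi\varphi^\pm+O(\pi^2),\qquad \psi^\pm=q\,\xi^\pm+q^2\zeta^\pm+O(q^3).$$
Let $H_x$ be the harmonic numbers and $\tilde x=m+2-x$.

**Proposition B.1** *(First-order terms.) For $\mu+2\le x\le m-2$,*
$$m\nabla\mathrm p^{(0)}(x)=\frac{H_{x-2}-H_m-1}{\tilde x}+\frac1{\tilde x^2(\tilde x+1)}+\frac{H_x-H_m}{x-1}-\sum_{y=1}^{\mu-1}\frac1{x-1-y}\Big(\frac2{x+1-y}-\frac1x\Big),\tag{9}$$
$$\Delta^2\mathrm p^{(1)}(x)=2V(x)-V(x+1),\qquad V(r)=\frac1{r^2(r+1)}+\sum_{n=r-\mu+1}^{r-1}\frac2{n^2(n+1)(n+2)}.\tag{10}$$
*In the limit model, with $\kappa$ smooth,*
$$\varphi^+=\frac1{1-x}-\frac{\ln x}{x(1-x)}+\frac2{x-\mu}-\frac2x+\frac1x\ln\Big(1-\frac\mu x\Big),\qquad \xi^+=\frac1{3(x-\mu)^2}+\frac1{6x^2}+\kappa(\mu).\tag{11}$$

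**Proof.** We use the classical random binary search tree [9]. An interval $[l,r]$ of size $n$ is a node when its existing outer neighbours are drawn before its elements. This has probability $\nu(l,r)$ equal to $2/((n+1)(n+2))$, $1/(n+1)$ or 1, according as the interval touches zero, one or two ends of the scale.

Along the path to $x$ in this tree, the ratios $n'/n$ of successive sizes multiply to $1/m$. Thus $m\,\mathrm p(x)$ is the expected product of the factors $q+\pi(n/n')\mathbb I$, where $\mathbb I$ indicates that the step agrees with a perfect one. For $x>\mu$ this gives
$$m\,\mathrm p^{(0)}(x)=\sum_{l\le x\le r}\nu(l,r)\Big[\sum_{y=x+1}^r\frac1{y-l}+\mathbb I(l=x)-1+\sum_{y=l}^{\mu-1}\frac1{r-y}\Big].\tag{12}$$
Put $\Lambda(l,y)=\sum_{r\ge y}\nu(l,r)$. It equals $\frac2{y-l+2}-\frac1{m-l+2}$ for $l>1$, and $H_m-H_y+1$ for $l=1$. The first term of (12) has backward difference
$$\sum_{y>x}\frac{\Lambda(x,y)}{y-x}-\sum_{l<x}\frac{\Lambda(l,x)}{x-l}=\frac1x-\frac2{\tilde x}+\frac1{\tilde x^2}+\frac{H_{x-2}-H_m}{\tilde x}+\frac{H_x-H_m}{x-1}.$$
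The second term is $\Lambda(x,x)=1-1/\tilde x$. The third is minus the expected path length, namely $1-H_x-H_{m+1-x}$. For the fourth, use $\sum_{l\le y}\nu(l,r)=\frac2{r-y+2}-\frac1{r+1}$ at $r=x-1$. Adding the four differences gives (9).

To first order in $q$, there is exactly one blind step. It must keep $\{x\}$, or the right part starting at $x$. Hence
$$\mathrm p^{(1)}(x)=\sum_{l\le\mu,\ r\ge x}\nu(l,r)\,\frac{r-x+2}{n^2},\tag{13}$$
and two differences give (10).

By Proposition A.2(iii), $-m^2\nabla\mathrm p$ and its Taylor coefficients in $\pi$ converge weakly to those of $\psi$. Passing to the limit in (9) and (10) gives (11). ∎

As a check, for $m=5$, $\mu=2$ and $x=4$, formulas (12) and (13) give $\mathrm p^{(0)}=-33/200$ and $\mathrm p^{(1)}=737/3600$. Both agree with the polynomial displayed in [3, Appendix A].

Call a function $U$, analytic on a subinterval of $(0,1)$, *elementary* if for some constants $b,b'$
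$$\frac{d^4}{dx^4}\Big[x(1-x)U-b\,\frac{\ln x}x-b'\,\frac{\ln(1-x)}{1-x}\Big]\quad\text{is rational.}$$
This property extends to any larger interval of analyticity. By (11), $\varphi^\pm$, $\xi^\pm$ and their derivatives in $\mu$ are elementary.

A fourfold primitive of a rational function is a rational function plus logarithms with cubic polynomial coefficients. So if $U$ is elementary near 0, then
$$(M_0-1)U=\frac{\text{cubic polynomial}+\omega b/x}{x(1-x)},\qquad (M_0-1)^2U=0.\tag{14}$$
The symmetric statement holds for $M_1$ near 1.

**Proposition B.2** *(Limits of first-order terms.) Let $e_m$ be a linear combination, with arbitrary coefficients, of a bounded number of functions $T_m(\cdot;\mu,\pi)$ and $\partial_\pi T_m(\cdot;\mu,\pi)$ with $\pi\in\{0,1\}$. Let $J$ be an open interval staying at positive distance from 0, from 1 and from all the $\mu/m$ involved. If $e_m(\lfloor mx\rfloor)\to e(x)$ uniformly on $J$ and $e$ is analytic, then $e''$ is elementary on $J$.*

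**Proof.** Put $R_m(x)=(H_x-H_m)/(x-1)$. Below, "rational" means rational in $x$ with degree bounded independently of $m$ and $\mu$.

The sum in (9) is a rational function minus $(H_{x-2}-H_{x-1-\mu})/x$, by telescoping. So $x\tilde x\,\nabla\mathrm p^{(0)}$ is the sum of a rational function, a multiple of $R_m$, and harmonic numbers $H_x$, $H_{x-\mu}$ with affine coefficients. The fourth difference of these last terms is rational.

In (10), $\Delta V$ is rational. Hence so are $\Delta^2\nabla\mathrm p^{(1)}$ and $\Delta^4(x\tilde x\,\nabla\mathrm p^{(1)})$. Modes lying to the right of $x$ are handled by the reflection $x\mapsto\tilde x$.

Since $\nabla^2T_m=-\nabla\mathrm p$, there are constants $b_m,b_m'$ and polynomials $P_m$, $Q_m\ne0$ of bounded degree such that, for $x/m\in J$,
$$Q_m(x/m)\;m^4\Delta^4\big[x\tilde x\,\nabla^2e_m(x)-b_m\,mR_m(x)-b_m'\,mR_m(\tilde x)\big]=P_m(x/m).$$
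Divide by $\rho_m=\max(1,|b_m|,|b_m'|)$. Along a subsequence, $(1,b_m,b_m')/\rho_m\to(\rho,b,b')\neq0$. After rescaling the pair, we may also assume $(P_m/\rho_m,Q_m)\to(P,Q)\ne(0,0)$.

We have $mR_m(\lfloor mx\rfloor)\to\ln x/x$. Summing by parts against test functions gives
$$Q\,\frac{d^4}{dx^4}\Big[\rho\,x(1-x)e''-b\,\frac{\ln x}x-b'\,\frac{\ln(1-x)}{1-x}\Big]=P.$$
Thus $Q\ne0$ and the fourth derivative is rational. This is impossible if $\rho=0$, because the logarithms would survive. So $\rho>0$ and $e''$ is elementary. ∎

## APPENDIX C. Linear independence: statements and proofs

A *jet* $\lambda$ is a finite linear combination of evaluations of derivatives $\partial_\mu^j\partial_\pi^i$ at points of $[0,1]^2$. Its *order* at a point is the largest $i$ that occurs there. For a function $u(\pi)$, define $(u\lambda)h=\lambda(uh)$. If $u$ vanishes to order exactly $r$ at a point, multiplication by $u$ lowers the order there by exactly $r$, or removes the point if its order is below $r$.

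**Proposition C.1** *(Independence in the limit.) Let $\lambda$ be a jet and $U(x)=\lambda\psi(x;\cdot,\cdot)$. If $U$ is elementary on an interval $(0,\varepsilon)$ and on an interval $(1-\varepsilon,1)$, then $\pi^2q^2\lambda=0$.*

**Proof.** We must show that $\lambda$ is supported on $\pi\in\{0,1\}$ and has order at most 1. Split $\lambda=\lambda_L+\lambda_I+\lambda_R$ according as $\mu=0$, $0<\mu<1$ or $\mu=1$.

**Step 1 (interior modes).** Let $\Phi$ be a polynomial with $\Phi(1)=0$, and put $u(\pi)=\Phi(e^{\omega\pi})$. By (5), near $x=1$,
$$\Phi(M_1)U=(u\lambda_I)\psi^++(u\lambda_L)\psi^++\Phi(M_1)(\lambda_R\psi^-).$$
The left side extends analytically to $(0,1)$, by the symmetric form of (14). So do the last two terms, by Proposition A.2 and the reflected Proposition A.3. Arguing likewise at 0, we conclude:
$$\text{both }(u\lambda_I)\psi^+\text{ and }(u\lambda_I)\psi^-\text{ extend analytically to }(0,1).\tag{15}$$

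Suppose that $\lambda_I$ involves some $\pi_0\in(0,1)$, with maximal order $r$ at that precision. Choose $\Phi$ vanishing to order exactly $r$ at $e^{\omega\pi_0}$, and to high order at 1 and at $e^{\omega\pi}$ for the other precisions involved. Then
$$(u\lambda_I)\psi^+=\sum_\mu P_\mu(\partial_\mu)\psi^+(x;\mu,\pi_0),$$
with the polynomials $P_\mu$ not all zero. At the largest $\mu$ with $P_\mu\neq0$, the other terms are analytic. So (15) contradicts Proposition A.4.

Thus $\lambda_I$ is supported on $\pi\in\{0,1\}$. Suppose its maximal order is $r\ge2$, and take $u=(e^{\omega\pi}-1)^{r-1}$. Then
$$(u\lambda_I)\psi^\pm=\sum_\mu\big[P_\mu(\partial_\mu)\varphi^\pm+Q_\mu(\partial_\mu)\xi^\pm\big],$$
with $(P_\mu,Q_\mu)\ne(0,0)$ for some $\mu$. Continue (11) through the upper half-plane. As $x\to\mu$, terms belonging to other modes stay bounded, while
$$\partial_\mu^j\varphi^\pm\sim\frac{2\,j!}{(x-\mu)^{j+1}},\qquad \partial_\mu^j\xi^\pm\sim\pm\frac{(j+1)!}{3(x-\mu)^{j+2}}.$$
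The leading poles cannot cancel for both signs, which contradicts (15).

So $\lambda_I$ has order at most 1. Terms of order at most 1 at $\pi\in\{0,1\}$ are elementary and may be discarded. We may now assume $\lambda=\lambda_L+\lambda_R$, with $U$ elementary on all of $(0,1)$.

**Step 2 (extreme modes, intermediate precisions).** Put
$$B_i=M_i+M_i^{-1}-2,\qquad \chi=2\cosh(\omega\sigma)-2,\qquad \eta=2\cosh(\omega\pi)-2.$$
By (5) and Proposition A.3, $B_0$ multiplies $\lambda_L$ by $\chi$ and $\lambda_R$ by $\eta$. Symmetrically, $B_1$ multiplies $\lambda_L$ by $\eta$ and $\lambda_R$ by $\chi$. Both operators annihilate elementary functions, by (14). Iterating, for every polynomial $\Phi$ in two variables without constant term,
$$\big(\Phi(\chi,\eta)\lambda_L\big)\psi^++\big(\Phi(\eta,\chi)\lambda_R\big)\psi^-=0\quad\text{on }(0,1).\tag{16}$$

On $0<\pi<1$, the curve $\gamma=(\chi,\eta)$ avoids the origin. It is an immersion, since $\chi'$ vanishes only at $1/4$ and $\eta'$ only at $1/2$. It is injective: equal values at $\pi\ne\pi'$ would require $\pi+\pi'=1$ and $\sqrt\pi+\sqrt{\pi'}=1$, which is impossible.

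Suppose that $\lambda_L$ has order $r$ at some $\pi_0\in(0,1)$. Choose $\Phi$ such that $\Phi\circ\gamma$ vanishes to order exactly $r$ at $\pi_0$, and $\Phi$ vanishes to high order at the origin and at the images of the other precisions of $\lambda_L$. A product of powers of affine functions will do.

The first term of (16) is then $P(\partial_\mu)\psi^+(x;0,\pi_0)$ with $P\ne0$. The second involves only precisions in $(0,1)$. It is a sum of terms $O(x^{\pi-1}|\ln x|^i)$, hence integrable at 0. This contradicts Proposition A.4. By symmetry, $\lambda$ is supported on the four corners of $[0,1]^2$.

**Step 3 (corners).** At $\pi=0$ we have $\chi\sim\omega^2\pi$ and $\eta\sim\omega^2\pi^2$. At $\pi=1$ we have $\chi\sim\omega^2q^2/4$ and $\eta\sim\omega^2q^2$.

Suppose some order is at least 2. Multiplication by $\chi+\eta$ preserves the hypothesis, by (16). It lowers orders by 1 at $\pi=0$ and by 2 at $\pi=1$. We may therefore assume that the orders are at most 2 at $\pi=0$ and at most 3 at $\pi=1$, one of them still being at least 2.

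We use three facts, which follow from (11) and Proposition A.2(ii).

- (a) $\partial_\mu^j\xi^+(x;0)$ has a pole of order exactly $j+2$ at 0.
- (b) The functions $\partial_\mu^j\varphi^+(x;0)$, $j\ge0$, are linearly independent. The first contains $\ln x$, and the others equal $(2\,j!-(j-1)!)\,x^{-j-1}$.
- (c) $\partial_\mu^j\varphi^-(x;1)$ and $\partial_\mu^j\xi^-(x;1)$ are $O(1/x)$ at 0.

*Order 3 at $\pi=1$.* Consider the relation $(\eta\lambda_L)\psi^++(\chi\lambda_R)\psi^-=0$. If $\lambda_L$ had order 3 at $\pi=1$, the first term would be $Q(\partial_\mu)\xi^+(x;0)$ with $Q\ne0$. The second is $O(1/x)$ by (c). This contradicts (a). By symmetry, both orders at $\pi=1$ are at most 2.

*Order 2 at $\pi=0$.* If $\lambda_L$ had order 2 at $\pi=0$, the relation $(\chi\lambda_L)\psi^++(\eta\lambda_R)\psi^-=0$ would reduce to $P(\partial_\mu)\varphi^+(x;0)=0$ with $P\ne0$. This contradicts (b). By symmetry, both orders at $\pi=0$ are at most 1.

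*Order 2 at $\pi=1$.* After discarding first-order terms, we are left with an elementary function
$$U=Q(\partial_\mu)\zeta^+(x;0)+\tilde Q(\partial_\mu)\zeta^-(x;1),\qquad (Q,\tilde Q)\ne(0,0).$$
Take the coefficient of $q^2$ in (5) and in the last statement of Proposition A.3. Since $e^{-\omega\sigma}=1+\omega q/2+O(q^2)$, we obtain, as $x\downarrow0$,
$$(M_0-1)\zeta^-=-\omega\,\xi^-,\qquad (M_0-1)\partial_\mu^j\zeta^+(x;0)=\tfrac\omega2\,\partial_\mu^j\xi^+(x;0)+O(x^{-j}\ln^2x).$$
By (14), $(M_0-1)U=O(x^{-2})$. So (a) and (c) force $Q$ to be constant. By symmetry, $\tilde Q$ is constant too.

Write $f=qf_1+q^2f_2+\cdots$ in (3). By (11), $f_1$ is rational. Hence $x^2f_2''+xf_2'-f_2$ is rational, and $(M_0-1)f_2$ solves the homogeneous equation, whose solutions are spanned by $x$ and $1/x$. So $(M_0-1)\zeta^+(x;0)=-(M_0-1)f_2'$ is regular at $x=1$.

On the other hand, $\xi^-(x;1)$ has a double pole at 1, whereas (14) allows $(M_0-1)U$ only a simple pole there. Therefore $\tilde Q=0$, and by symmetry $Q=0$. This contradiction ends the proof. ∎

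**Proof of Theorem 1.** Suppose that a nontrivial relation exists for infinitely many $m>K$. Its terms with $0<\pi_j<1$ define a jet $\lambda_m$, supported on the points $(\mu_j/m,\pi_j)$. This jet is nonzero, because the uniform distribution and $K<m$ Dirac distributions are independent.

*Removing first-order terms.* For a function $h$ of $\pi$, let $\mathcal Ih$ be the cubic polynomial that matches $h$ and $h'$ at 0 and 1. Put
$$\mathcal Rh=\frac{h-\mathcal Ih}{\pi^2q^2}.$$
The operator $\mathcal R$ is continuous on holomorphic functions on $\Omega$. The jet $\lambda_m'=\pi^2q^2\lambda_m$ is nonzero, since $0<\pi_j<1$.

Sum the relation over the categories above $x$, and regard $T_m$ as a function of $(\mu/m,\pi)$. We obtain
$$\lambda_m'\,\mathcal RT_m(x)=e_m(x),\tag{17}$$
where $e_m$ combines at most $5K+1$ functions of the kind allowed in Proposition B.2.

*Passing to the limit.* Along a subsequence, all the $\mu_j/m$, $\pi_j$ and $y_j/m$ converge. Group the points $(\mu_j/m,\pi_j)$ by their limits. In each group, list the distinct positions as $u_0<u_1<\cdots$. List the distinct precisions, each repeated $K$ times, as $w_0,w_1,\dots$. We may assume that the groups and the lengths of these lists do not depend on $m$.

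By Newton's interpolation formula, the part of $\lambda_m'$ belonging to a group is a linear combination of the divided differences
$$[u_0,\dots,u_j]_\mu\otimes[w_0,\dots,w_i]_\pi .$$
Rescale (17) so that the largest coefficient, over all groups, has modulus 1. Pass to a subsequence along which all coefficients converge. Replace each divided difference by $\partial_\mu^j\partial_\pi^i/(j!\,i!)$ at the limit point of its group. This defines a jet $\lambda'\ne0$.

A divided difference of order $j$ on grid points is a convex combination of those on $j+1$ consecutive grid points in the same range [5]. The latter are values of $m^j\Delta_\mu^j/j!$. Divided differences in $\pi$ are Cauchy integrals. Proposition A.2(iii) therefore gives
$$e_m(\lfloor mx\rfloor)\longrightarrow\lambda'\mathcal RT(x),$$
locally uniformly on $(0,1)$ away from the limiting positions.

*Conclusion.* The functional $\lambda=\lambda'\circ\mathcal R$ is a jet. It satisfies $\pi^2q^2\lambda=\lambda'$, because $\mathcal R(\pi^2q^2h)=h$. By Proposition B.2 and analytic continuation, $\lambda\psi$ is elementary near 0 and near 1. Proposition C.1 gives $\lambda'=0$, a contradiction. ∎

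The differential equations and hypergeometric facts used above are standard and can be found in [2]; see also [4, Chapter 4] for linear equations with regular singular points.
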